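# Beyond Laplace and Gaussian: Optimal Clipping Geometry for DP-SGD via a Covering Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially Private Stochastic Gradient Descent (DP-SGD) clips each gradient to a region and then adds noise. Recent work on Laplace noise asks whether another noise distribution can protect a larger region than the Gaussian at the same privacy budget. The known sharp answers require the region to be a Euclidean ball or impose structure on the noise.

We answer the question for all regions and all noise distributions. Consider any noise in $\mathbb R^n$ with finite covariance, used for $T$ Poisson-subsampled steps under $(\epsilon,\delta)$-DP. We prove that all gradients it protects lie in $(2n)^k$ translates of the ellipsoid protected by randomly scaled Gaussian noise of the same covariance. The radius and $\delta$ are relaxed by a factor $1+\eta$, and $k=\mathrm{poly}((\epsilon+\ln(T/\delta))/\eta)$ does not depend on $n$. The radius is sharp, and Laplace noise shows that $k=\Omega(\ln(1/\delta))$ is necessary. It follows that Euclidean clipping with such Gaussian noise asymptotically maximizes the volume radius of the clipping region, jointly over regions and noises of a given power. The main tool is a Lindeberg-type theorem that needs no independence, symmetry or log-concavity.

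## I. Introduction

DP-SGD [2] has two geometric ingredients. The *clipping region* limits how much of a gradient survives, and the *noise* hides what is left. The standard pair is a Euclidean ball with Gaussian noise.

There are good reasons to question this choice. In one dimension and for small $\delta$, Laplace noise protects a shift about $\sqrt{\ln(1/\delta)}$ times longer than Gaussian noise of equal variance. Mohammady et al. [1] set out to bring this advantage to large models. They compare clipping regions by volume, observe that the $\ell_1$ ball is far too small, and propose Laplace noise with $\ell_2$ clipping. This leads to a more general question. *If both the region and the noise are free, how much of the low-dimensional advantage can survive?*

Existing methods do not settle it. Variance arguments [5], [6] confine the region to one ellipsoid, but that ellipsoid is too large by the very factor $\sqrt{\ln(1/\delta)}$ in question. Averaging over rotations gives a sharp answer [3], but only for a ball. The central limit theorem of [4] needs a structured noise and discards a small fraction of directions, and a clipping region may lie entirely in those directions.

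Our starting point is that the exceptional directions can be located. For i.i.d. Laplace noise they are the directions correlated with a coordinate axis. We show that *every* noise has $O(n)$ vectors that play the role of these axes. Removing such directions from a gradient one at a time leaves a remainder that Gaussian noise protects equally well.

Our contributions are as follows.

1. **A covering theorem** (Theorem III.6). Every protected gradient is the sum of a codeword of $k\log_2(2n)$ bits and a vector in the Gaussian ellipsoid. The statement is non-asymptotic and includes subsampling and composition.
2. **A Lindeberg theorem for arbitrary noise** (Theorem III.4). After slight smoothing, the log-density is nearly quadratic along every direction that is nearly orthogonal to $O(n)$ fixed vectors.
3. **An isoperimetric theorem for clipping** (Theorem IV.1). The ball with randomly scaled Gaussian noise is optimal up to $1+O(n^{-c})$, even when $T/\delta$ is as large as $\exp(n^{\Omega(1)})$. For a single release, this gives a volume lower bound with the sharp constant against all mechanisms (Corollary IV.5).
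4. **The extent of the Laplace advantage** (Corollary IV.3 and Proposition IV.6). It exists for gradients spread over $c\ln(1/\delta)$ coordinates. No noise retains it for gradients spread over $\mathrm{poly}(\epsilon+\ln(T/\delta))$ coordinates.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The vector $G$ and the scalar $g$ are standard Gaussian, and $\phi,\Phi$ are the density and distribution function of $g$. The letters $C,c$ denote positive absolute constants, which may change between occurrences unless they carry a subscript.

### A. Differential Privacy

For $a\ge0$ let $H_a(Q\|P)=\sup_E\{Q(E)-e^aP(E)\}$. Two laws are *$(\epsilon,\delta)$-indistinguishable* if $H_\epsilon(Q\|P)$ and $H_\epsilon(P\|Q)$ are at most $\delta$. A mechanism is $(\epsilon,\delta)$-DP if this holds for its outputs whenever one record is added or removed.

For $N(\mu,1)$ and $N(0,1)$, both divergences equal [8]
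$$
D(a,\mu)=\Phi\Big(\frac\mu2-\frac a\mu\Big)-e^a\Phi\Big(-\frac\mu2-\frac a\mu\Big)=\int_0^\mu\phi\Big(\frac ay-\frac y2\Big)dy. \tag{1}
$$
The integrand is $e^{-y^2/8}$ times a non-decreasing function of $y$.

**Theorem II.1 (Blackwell [9]; see [10]).** *Suppose $H_a(Q'\|P')\le H_a(Q\|P)$ and $H_a(P'\|Q')\le H_a(P\|Q)$ for all $a\ge0$. Then one randomized map sends $P$ to $P'$ and $Q$ to $Q'$.*

### B. DP-SGD with General Clipping and Noise

In each of $T$ steps, every record is sampled independently with probability $\zeta$. The sampled gradients are mapped into a region $K\subseteq\mathbb R^n$, and their sum is released with a fresh copy of a noise vector $Z$ added. As usual, privacy must hold for arbitrary gradients in $K$.

Throughout, we fix
$$
\epsilon\ge0,\qquad 0<\delta\le\zeta/16,\qquad L=\epsilon+\ln(T/\delta).
$$
Some upper bound on $\delta$ is needed, since no noise is required when $\delta\ge T\zeta$.

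**Definition II.2 (Private Region).** A pair of laws $(P,Q)$ is *$\delta$-admissible* if $P^{\otimes T}$ and $((1-\zeta)P+\zeta Q)^{\otimes T}$ are $(\epsilon,\delta)$-indistinguishable. The *private region* of $Z$ is
$$
\mathcal K_\delta(Z)=\{v:\ (\mathrm{Law}(Z),\mathrm{Law}(Z+v))\text{ is }\delta\text{-admissible}\}.
$$

If DP-SGD is $(\epsilon,\delta)$-DP, then $K\subseteq\mathcal K_\delta(Z)$. To see this, compare the empty dataset with a single record whose gradient is always $v$. Admissibility is preserved by post-processing. In particular, translating $Z$ does not change its private region, and for every linear map $A$,
$$
A\,\mathcal K_\delta(Z)\subseteq\mathcal K_\delta(AZ). \tag{2}
$$

**Definition II.3 (Gaussian Radius).** For a random variable $V>0$ independent of $g$, let $\mathcal G(V,r)$ be the pair of laws of $(V,\sqrt Vg)$ and $(V,r+\sqrt Vg)$. Define
$$
r_\delta=\sup\{r:\ \mathcal G(V,r)\text{ is }\delta\text{-admissible for some }V\text{ with }\mathbb EV\le1\}.
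$$

This radius does not depend on $n$, and it is achievable. For $r<r_\delta$ and a suitable $V$, clip to $r\Sigma^{1/2}B$ and add $\sqrt V\Sigma^{1/2}G$, whose covariance is at most $\Sigma$. The subsampling and composition theorems for dominating pairs [11] show that this algorithm is $(\epsilon,\delta)$-DP. Ordinary Gaussian DP-SGD is the case $V=1$.

**Lemma II.4 (Crude Bounds).** *If $\delta\le\delta'\le2\delta$, then $e^{-L}\le r_{\delta'}\le4\sqrt L$. If $\mathbb EZZ^\top\preceq I$, then $\mathcal K_\delta(Z)\subseteq e^{L/2}B$.*

See Appendix A for the proof.

## III. Problem Statement

Take $T=\zeta=\epsilon=1$ and noise with identity covariance. The Gaussian protects a ball of radius $\Theta(1/\sqrt{\ln(1/\delta)})$. I.i.d. Laplace noise protects the $\ell_1$ ball of radius $1/\sqrt2$, whose vertices lie far outside that ball. So the Gaussian region does not contain all the others, and the issue is how much can lie outside it.

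> **Problem Statement.** Given only the covariance of $Z$, how large can $\mathcal K_\delta(Z)$ be? In particular, can some clipping region and some noise beat the Gaussian ball by a constant factor in volume radius as $n\to\infty$?

### A. Every Noise Has Few Exceptional Directions

For a symmetric tensor $A$ of order $m$, let $A[w]$ be its contraction with $w$ in one slot, and let $A[w^m]$ be its contraction in all slots. Tensor norms are Hilbert–Schmidt norms.

Call unit vectors $w_1,\dots,w_N\in\mathbb R^n$ *$\beta$-separated* if $|\langle w_j,w_l\rangle|\le\beta^2/2$ for $j\ne l$. We write $\operatorname{avg}_j$ for the average over such a family. The next two lemmas are proven in Appendices B and C.

**Lemma III.1 (Tensors on Separated Families).** *Let $0<\beta\le1$ and $m\ge3$. For every $\beta$-separated family and every symmetric tensor $A$ of order $m$,*
$$
\big(\operatorname{avg}_j|A[w_j^m]|\big)^2\le m\big(\beta^{m-2}+n/N\big)\operatorname{avg}_j\|A[w_j]\|^2 .
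$$

Applied to Taylor coefficients, this shows that a smoothed function is nearly quadratic along most directions of a large separated family.

**Lemma III.2 (Smoothed Functions).** *Let $f$ be $C^1$, with $f$ and $\nabla f$ of polynomial growth, and put $F(x)=\mathbb Ef(x+G)$. Let $\pi_j$ be the second-order Taylor polynomial of $h\mapsto F(hw_j)$ at $0$. If the family is $\beta$-separated, $\rho\ge1$ and $\beta\rho^2\le1$, then*
$$
\Big(\operatorname{avg}_j\sup_{|h|\le\rho}|F(hw_j)-\pi_j(h)|\Big)^2\le\Big(\beta\rho^6+e^{\rho^2}\frac nN\Big)\operatorname{avg}_j\mathbb E\big(\partial_{w_j}f(G)\big)^2 .
$$

The exponential factor multiplies only $n/N$, so the required separation is polynomial in the window length $\rho$. This is why the final bound is polylogarithmic in $1/\delta$.

**Definition III.3 (Normal Direction).** A unit vector $w$ is *$R$-normal* for $Z$ if the following holds for some $t\in[1/R,2/R]$. Let $U=Z+\sqrt tG$, and let $q$ be the conditional density of $\langle U,w\rangle$ given the projection of $U$ onto $w^\perp$. With probability at least $1-1/R$, there is an affine function $\ell$ such that
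$$
|(\ln q)'(x)-\ell(x)|\le1/R\qquad\text{for all }|x|\le R. \tag{3}
$$

**Theorem III.4 (Lindeberg Theorem for Arbitrary Noise).** *There are absolute constants $R_0,C_0$ with the following property. Let $R\ge R_0$, and let $Z$ be any random vector in $\mathbb R^n$ with $\mathbb EZZ^\top\preceq I$. There is a set $\mathcal W$ of at most $n\exp(R^{C_0})$ unit vectors such that every unit vector $w$ satisfying*
$$
|\langle w,y\rangle|\le R^{-C_0}\quad\text{for all }y\in\mathcal W
$$
*is $R$-normal for $Z$.*

The proof is in Appendix D. The condition on $w$ is the analogue of the classical requirement that $\|w\|_\infty$ be small.

### B. The Covering Theorem

Condition (3) controls the density multiplicatively, far into its tails. It therefore yields a comparison with the Gaussian that survives composition. The following is proven in Appendix E.

**Proposition III.5 (Privacy Along Normal Directions).** *Let $\mathbb EZZ^\top\preceq I$, $R\ge R_0$, $\xi=R^{-1/4}$ and $0<r\le R/2$. If $w$ is $R$-normal for $Z$ and $rw\in\mathcal K_\delta(Z)$, then*
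$$
r\le\sqrt{1+C\xi(1+r)^2}\;\cdot r_{\delta+Te^{-1/\xi}} .
$$

We can now prove the main result.

**Theorem III.6 (Covering Theorem).** *There is an absolute constant $C_1$ with the following property. For $0<\eta\le1$ put*
$$
k=(L/\eta)^{C_1},\qquad \bar r=(1+\eta)\,r_{(1+\eta)\delta}.
$$
*Let $Z$ be any random vector in $\mathbb R^n$ with $\operatorname{Cov}(Z)\preceq\Sigma$, where $\Sigma\succ0$. There is a set $\mathcal X$ of at most $(2n)^k$ points such that*
$$
\mathcal K_\delta(Z)\subseteq\mathcal X+\bar r\,\Sigma^{1/2}B .
$$

*Proof.* By centering and (2), we may assume $\mathbb EZ=0$ and $\Sigma=I$. Put $r_*=r_{(1+\eta)\delta}$ and $r_1=(1+\eta/2)r_*$. Lemma II.4 gives $2r_1\le12\sqrt L$.

Choose $R=(CL/\eta)^4$ with $C$ large. Then $Te^{-1/\xi}\le\eta\delta$. For $r\le2r_1$, we also have $r\le R/2$, and the square root in Proposition III.5 is at most $1+\eta/2$. Hence, for every noise $Z'$ with $\mathbb EZ'Z'^\top\preceq I$,
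$$
u\in\mathcal K_\delta(Z'),\quad r_1<|u|\le2r_1\quad\Longrightarrow\quad u/|u|\text{ is not }R\text{-normal for }Z'. \tag{4}
$$

For a proper subspace $E$, let $\Pi_E$ be the orthogonal projection onto $E^\perp$. Apply Theorem III.4 inside $E^\perp$ to each noise $2^{-j}\Pi_EZ$, for integers $0\le j\le3L$. Let $\mathcal W_E\subseteq E^\perp$ be the union of the resulting sets, and write $\kappa=R^{-C_0}$.

Fix $v\in\mathcal K_\delta(Z)$ and start from $E=\{0\}$. Suppose that $|\Pi_Ev|>r_1$. By Lemma II.4, some integer $0\le j\le3L$ has $2^{-j}|\Pi_Ev|\in(r_1,2r_1]$. By (2) and (4), the direction of $\Pi_Ev$ is not $R$-normal for $2^{-j}\Pi_EZ$. So some $y\in\mathcal W_E$ satisfies
$$
|\langle y,\Pi_Ev\rangle|>\kappa|\Pi_Ev| .
$$
Replace $E$ by $E+\mathbb Ry$. This multiplies $|\Pi_Ev|^2$ by at most $1-\kappa^2$.

Since $|v|^2\le e^L$ and $r_1^2\ge e^{-2L}$, we reach $|\Pi_Ev|\le r_1$ within $d=\lceil3L/\kappa^2\rceil$ steps. The sets $\mathcal W_E$ do not depend on $v$. So the final subspace belongs to a fixed family of at most
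$$
\big(1+(3L+1)\,n\exp(R^{C_0})\big)^d
$$
subspaces, each of dimension at most $d$.

In each of these subspaces, take an $(\eta r_*/2)$-net of the ball of radius $e^{L/2}$, with at most $(1+4e^{3L/2}/\eta)^d$ points. Let $\mathcal X$ be the union of the nets. Then $v$ lies within $r_1+\eta r_*/2=\bar r$ of $\mathcal X$. Finally, $R$ and $d$ are polynomial in $L/\eta\ge\ln16$, so $\ln|\mathcal X|\le(L/\eta)^{C_1}\ln(2n)$. ∎

## IV. Analysis and Consequences

In this section, $k$ and $\bar r$ are as in Theorem III.6. If a covariance matrix is singular, we apply that theorem with $\Sigma=\operatorname{Cov}(Z)+\alpha I$ and let $\alpha\downarrow0$.

### A. The Largest Clipping Region

The *volume radius* of a measurable set is $\operatorname{vrad}(K)=(\operatorname{vol}K/\operatorname{vol}B)^{1/n}$.

**Theorem IV.1 (Isoperimetric Theorem for Clipping).** *There is an absolute constant $c_1>0$ such that the following holds whenever $L\le n^{c_1}$. If DP-SGD with region $K$ and noise $Z$ is $(\epsilon,\delta)$-DP, and $\mathbb E|Z|^2\le n\sigma^2$, then*
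$$
\operatorname{vrad}(K)\le(1+Cn^{-c_1})\,\sigma\,r_{(1+n^{-c_1})\delta}.
$$
*Every volume radius below $\sigma r_\delta$ is attained by a Euclidean ball with noise $\sigma\sqrt VG$.*

*Proof.* Take $\eta=n^{-c_1}$, with $c_1\le1/4$ small enough that $k\le\sqrt n$. The AM–GM inequality gives $\det\operatorname{Cov}(Z)\le\sigma^{2n}$. Theorem III.6 therefore gives $\operatorname{vrad}(K)\le(2n)^{1/\sqrt n}\,\bar r\sigma$. Achievability was noted after Definition II.3. ∎

This answers the volume question of Section III in the negative, without any assumption of convexity or symmetry.

### B. Arbitrary and Sparse Gradient Distributions

Volume says nothing about regions made of sparse or low-rank gradients, but the covering theorem still applies to them. For a random vector $v$, define its quantization error with $M$ codewords by
$$
\mathrm{Quant}_M(v)=\inf_{|\mathcal X|\le M}\mathbb E\min_{x\in\mathcal X}|v-x|^2 .
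$$

**Corollary IV.2 (Quantization Bound).** *Every random vector $v$ with values in $\mathcal K_\delta(Z)$ satisfies*
$$
\mathrm{Quant}_{(2n)^k}(v)\le\bar r\,\sqrt{\operatorname{tr}\big(\operatorname{Cov}(Z)\operatorname{Cov}(v)\big)} .
$$

*Proof.* Let $x$ be the center of the first covering ellipsoid that contains $v$, and let $\bar v=\mathbb E[v\mid x]$. Then $\bar v$ takes at most $(2n)^k$ values, and
$$
\mathbb E|v-\bar v|^2=\mathbb E\langle v-x,v-\bar v\rangle\le\bar r\,\mathbb E|\Sigma^{1/2}(v-\bar v)|\le\bar r\sqrt{\operatorname{tr}(\Sigma\operatorname{Cov}v)}.\qquad∎
$$

**Corollary IV.3 (Sparsity Threshold).** *Suppose $\mathbb E|Z|^2\le n\sigma^2$. Suppose also that $\mathcal K_\delta(Z)$ contains every vector with $s$ entries $\pm\varrho/\sqrt s$ and $n-s$ zeros. Then*
$$
\varrho\Big(1-\frac{2k\ln(2s)}s\Big)\le\sigma\bar r .
$$

*Proof.* Project onto the $s$ coordinates in which $Z$ has the smallest variance, using (2). Apply Corollary IV.2 in $\mathbb R^s$ to $v=\varrho\,\theta/\sqrt s$, where $\theta$ is uniform on $\{\pm1\}^s$. Its right side is at most $\bar r\sigma\varrho$.

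Let $J$ be any function of $\theta$ with at most $(2s)^k$ values. Pinsker's inequality and independence of the signs give
$$
\mathbb E|\mathbb E[\theta\mid J]|^2\le2\sum_iI(\theta_i;J)\le2I(\theta;J)\le2k\ln(2s).
$$
So the quantization error is at least $\varrho^2(1-2k\ln(2s)/s)$. ∎

Thus $\varrho\le(1+\eta)\sigma\bar r$ once $s\ge(L/\eta)^C$, whatever the ambient dimension. The case $s=n$ covers $\ell_2$ and $\ell_\infty$ clipping.

### C. A Single Release by an Arbitrary Mechanism

Let $\sigma_{\epsilon,\delta}$ be the noise multiplier of the analytic Gaussian mechanism, defined by $D(\epsilon,1/\sigma_{\epsilon,\delta})=\delta$. For one release at the usual privacy levels, randomizing the scale gains nothing. Both statements below are proven in Appendix F.

**Lemma IV.4.** *If $T=\zeta=1$, $\epsilon\le10$ and $0<\delta'\le1/5$, then $r_{\delta'}=1/\sigma_{\epsilon,\delta'}$.*

**Corollary IV.5 (Sharp Volume Lower Bound).** *Let $\epsilon\le10$, $\delta\le1/16$ and $\epsilon+\ln(1/\delta)\le n^{c_1}$. Let $K\subseteq\mathbb R^n$ be measurable. Every $(\epsilon,\delta)$-DP mechanism $\mathcal M$ on finite multisets $d$ of points of $K$ satisfies*
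$$
\sup_d\ \mathbb E\Big|\mathcal M(d)-\sum_{v\in d}v\Big|^2\ge(1-Cn^{-c_1})\;n\,\sigma_{\epsilon,\delta}^2\operatorname{vrad}(K)^2 .
$$
*When $K$ is a centered ball, the Gaussian mechanism has error $n\sigma_{\epsilon,\delta}^2\operatorname{vrad}(K)^2$.*

### D. Tightness: Laplace vs Gaussian

The radius in Theorem III.6 cannot be reduced to a fixed fraction of $r_\delta$. Comparing volumes shows that the Gaussian ball itself would then need exponentially many translates. Laplace noise shows that the exponent is correct up to a fixed power.

**Proposition IV.6.** *Let $T=\zeta=\epsilon=1$, let $\delta$ be sufficiently small, and let $n\ge\ln^2(1/\delta)$. Let $Z$ have i.i.d. Laplace coordinates of variance one. Covering $\mathcal K_\delta(Z)$ requires at least $n^{c\ln(1/\delta)}$ balls of radius $2r_{2\delta}$.*

*Proof.* For $\mu\le1$, (1) gives $D(1,\mu)\ge\frac\mu2\phi(2/\mu)\ge e^{-C/\mu^2}$. By Lemma IV.4, $r_{2\delta}\le C/\sqrt{\ln(1/\delta)}$. Put $s=\lfloor c\ln(1/\delta)\rfloor$, with $c$ small enough that $1/\sqrt{2s}>4r_{2\delta}$ and $(8es)^2\le n$.

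For a set $S$ of $s$ coordinates, the vector $\mathbf 1_S/(\sqrt2s)$ has $\ell_1$ norm $1/\sqrt2$, which is the Laplace scale. It therefore lies in $\mathcal K_\delta(Z)$. Choosing sets greedily, we find at least
$$
\binom ns\Big/\Big(2^s\binom n{\lfloor s/2\rfloor}\Big)\ge\Big(\frac n{8es}\Big)^{s/2}\ge n^{s/4}
$$
sets whose pairwise intersections have size at most $s/2$. Their vectors are at mutual distance at least $1/\sqrt{2s}$, so no ball of radius $2r_{2\delta}$ contains two of them. ∎

These vectors, with any choice of signs, are protected and are more than four times longer than the Gaussian radius. So the threshold in Corollary IV.3 is also at least of order $\ln(1/\delta)$.

### E. Discussion

**Constants.** The proof gives $C_1$ in the thousands. The results determine the asymptotic behavior but give no useful numerical bounds at current model sizes.

**Scope.** For $T>1$, the noise is data-independent and i.i.d. across steps, and every noisy sum is released. Its cost is measured by covariance. We make no claim about test accuracy after nonlinear post-processing. Corollary IV.5 allows any mechanism, but it takes the worst case over datasets of all sizes.

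## V. Related Work

**Non-Gaussian Noise and Clipping Geometry.** Our question, and the use of volume to compare clipping regions, come from Mohammady et al. [1]. We do not rely on their accountant. Joseph, Kulesza and Yu [14] find numerically that the $\ell_2$ mechanism improves on the Gaussian by a margin that shrinks with the dimension. Xiao, Wan and Devadas [15] optimize Gaussian noise for several clipping geometries.

**Optimality of Gaussian Noise.** The closest result is due to Wei, Bienstock and Polychroniadou [3]. They prove asymptotic optimality among additive noises for the Euclidean ball, one release and fixed $(\epsilon,\delta)$, without a rate. Random Gaussian scales appear in their proof, and Lemma IV.4 uses their tangent-line argument. Theorem III.6 allows every region, as well as subsampling, composition and growing $\ln(1/\delta)$.

Dong, Su and Zhang [4] prove a privacy central limit theorem in most directions, for log-concave noise satisfying two further conditions. Theorem III.4 drops these hypotheses and describes the exceptional set. In exchange, it smooths the noise and allows a random variance.

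**Geometric Lower Bounds.** Hardt and Talwar [7] introduced volume bounds for pure DP. For approximate DP, the arguments of [5], [6] treat general regions but lose a factor of order $\sqrt{\ln(1/\delta)}$ in the radius. Fingerprinting recovers this factor for the cube, up to constants [13]. The reduction to additive noise in Corollary IV.5 follows Bhaskara et al. [12].

**Techniques.** Gaussian behavior in typical directions goes back to Sudakov [16] and to Diaconis and Freedman [17]. Quadratic approximation of likelihood ratios is the subject of Le Cam's theory [18]. Selecting a noise level by telescoping is in the spirit of measure decompositions such as Eldan's [19]. The iteration in Theorem III.6 is an energy argument of Frieze–Kannan type [20].

## VI. Conclusion

At a given covariance, changing the noise distribution adds at most $k\log_2(2n)$ bits to the description of a gradient that DP-SGD can protect. For very sparse gradients this is a real advantage, and Laplace noise attains it. For spread-out gradients, and for volume radius, it is asymptotically negligible. Two questions remain open: whether $k$ can be made linear in $L$, and for which $(\zeta,T)$ a constant scale $V$ attains $r_\delta$.

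## Appendix: Omitted Proofs

Throughout the appendix, $R_0$ is a sufficiently large absolute constant.

### A. Proof of Lemma II.4

For $V=1$ and $r=\delta/T$, the two transcripts are within total variation distance $\delta$. Hence $r_{\delta'}\ge\delta/T\ge e^{-L}$.

For the upper bounds, look only at the first step. A $\delta'$-admissible pair satisfies $\zeta Q(E)\le e^\epsilon P(E)+\delta'$ for every event $E$.

For $\mathcal G(V,r)$ with $\mathbb EV\le1$, take $E=\{(V,x):V\le2,\ x>r/2\}$. Then $Q(E)\ge1/4$ and $P(E)\le e^{-r^2/16}$. Since $\zeta/4\ge4\delta$, we obtain $e^{\epsilon-r^2/16}\ge2\delta$, so $r^2\le16L$.

For nonzero $v\in\mathcal K_\delta(Z)$, take $E=\{x:\langle x,v\rangle>|v|^2/2\}$. Chebyshev's inequality gives $P(E)\le4/|v|^2$ and $Q(E)\ge1-4/|v|^2$. Hence $15\delta\le\zeta-\delta\le8e^\epsilon/|v|^2$, so $|v|^2\le e^L$. ∎

### B. Proof of Lemma III.1

Restricting $A$ to the span of the $w_j$ can only decrease the right side. So we may assume that $S=\sum_jw_jw_j^\top$ is invertible. Work in an eigenbasis of $S$, with eigenvalues $s_i$. For a multi-index $\mathbf i=(i_1,\dots,i_m)$ write $s_{\mathbf i}=s_{i_1}+\dots+s_{i_m}$. The symmetry of $A$ gives
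$$
\sum_j\|A[w_j]\|^2=\sum_{\mathbf i}s_{i_1}A_{\mathbf i}^2=\frac1m\sum_{\mathbf i}s_{\mathbf i}A_{\mathbf i}^2 .
$$
Let $Y=\sum_j\operatorname{sign}(A[w_j^m])\,w_j^{\otimes m}$. By Cauchy–Schwarz,
$$
\Big(\sum_j|A[w_j^m]|\Big)^2=\langle A,Y\rangle^2\le m\sum_j\|A[w_j]\|^2\cdot\sum_{\mathbf i}\frac{Y_{\mathbf i}^2}{s_{\mathbf i}}. \tag{5}
$$
Writing $1/s_{\mathbf i}=\int_0^\infty e^{-us_{\mathbf i}}du$, we get
$$
\sum_{\mathbf i}\frac{Y_{\mathbf i}^2}{s_{\mathbf i}}=\int_0^\infty\langle Y,(e^{-uS})^{\otimes m}Y\rangle\,du\le\int_0^\infty\sum_{j,l}|\langle e^{-uS}w_j,w_l\rangle|^m\,du. \tag{6}
$$

Fix $y$ with $|y|\le1$, and let $J=\{l:|\langle y,w_l\rangle|>\beta\}$. The Gram matrix of $(w_l)_{l\in J}$ has operator norm at most $1+|J|\beta^2/2$. Therefore
$$
|J|\beta^2\le\sum_{l\in J}\langle y,w_l\rangle^2\le(1+|J|\beta^2/2)|y|^2 .
$$
It follows that $|J|\beta^2\le2$, and then that the middle sum is at most $2|y|^2$. Hence
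$$
\sum_l|\langle y,w_l\rangle|^m\le2|y|^2+\beta^{m-2}y^\top Sy .
$$
Apply this to $y=e^{-uS}w_j$ and sum over $j$. Since $\operatorname{tr}S=N$, the right side of (6) is at most
$$
\int_0^\infty\big[2\operatorname{tr}(Se^{-2uS})+\beta^{m-2}\operatorname{tr}(S^2e^{-2uS})\big]du\le n+\beta^{m-2}N/2 .
$$
Substitute this into (5) and divide by $N^2$. ∎

### C. Proof of Lemma III.2

Since $F(x)=\mathbb E[f(G)e^{\langle x,G\rangle-|x|^2/2}]$, the function $F$ is entire. Let $A_m=\nabla^mF(0)$, which is a symmetric tensor. The tensors $A_m[w]$ are the Hermite coefficients of $\partial_wf$, so Parseval's identity reads
$$
\sum_{m\ge1}\frac{\|A_m[w]\|^2}{(m-1)!}=\mathbb E(\partial_wf(G))^2 .
$$
Put $a_m^2=\operatorname{avg}_j\|A_m[w_j]\|^2/(m-1)!$. By Lemma III.1, the average Taylor remainder is at most
$$
\sum_{m\ge3}\frac{\rho^m}{m!}\operatorname{avg}_j|A_m[w_j^m]|\le\sum_{m\ge3}\frac{\rho^m}{\sqrt{m!}}\Big(\beta^{m-2}+\frac nN\Big)^{1/2}a_m .
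$$
Now apply Cauchy–Schwarz. We have $\sum_m\rho^{2m}/m!\le e^{\rho^2}$, and $\beta\rho^2\le1$ gives $\sum_{m\ge3}\rho^{2m}\beta^{m-2}/m!\le\beta\rho^6$. ∎

### D. Proof of Theorem III.4

Let $W_t$ be a standard Brownian motion independent of $Z$. Let $U_t=Z+W_t$, with density $p_t$, and define
$$
\lambda_t(x)=\ln p_t(U_t+x)-\ln p_t(U_t).
$$

**Step 1: Facts about Gaussian smoothing.**

(i) The function $\ln p_t(x)+|x|^2/(2t)$ is a log-Laplace transform, so it is smooth and convex. It grows at most quadratically, so $\nabla\ln p_t$ grows at most linearly.

(ii) We have $\nabla\ln p_t(U_t)=-\mathbb E[W_t\mid U_t]/t$. Hence $\mathbb E(\partial_w\ln p_t(U_t))^2\le1/t$ for every unit vector $w$.

(iii) The quantity $d_t(x)=-\mathbb E\lambda_t(x)$ is the Kullback–Leibler divergence of $p_t$ from a translate. By data processing, $0\le d_t(x)\le|x|^2/(2t)$.

(iv) If $\mathbb Ee^Y=1$ and $\mathbb EY=-d$, then Pinsker's inequality gives
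$$
\mathbb E|Y|=d+2\mathbb EY_+\le d+2\mathbb E(e^Y-1)_+\le d+\sqrt{2d}.
$$

For $t<t'$, Bayes' rule gives $\mathbb E[e^{\lambda_t(x)}\mid U_{t'}]=e^{\lambda_{t'}(x)}$. So (iv) applies to $Y=\lambda_t(x)-\lambda_{t'}(x)$, with $d=d_t(x)-d_{t'}(x)$. It also applies to $Y=\lambda_t(x)$.

**Step 2: Likelihood ratios are stable at most noise levels.** Set
$$
M=\lceil R^{30}\rceil,\qquad\tau=\frac1{RM},\qquad t_i=\frac1R+i\tau\quad(0\le i\le M).
$$
Let $|x|\le3R$. The differences $d_{t_i}(x)-d_{t_{i+1}}(x)$ are nonnegative, and their sum is at most $9R^3/2$. By conditional Jensen, (iv) and concavity of the square root,
$$
\operatorname{avg}_{i<M}\mathbb E\big|\lambda_{t_i}(x)-\mathbb E[\lambda_{t_{i+1}}(x)\mid U_{t_i}]\big|\le\operatorname{avg}_{i<M}\mathbb E|\lambda_{t_i}(x)-\lambda_{t_{i+1}}(x)|\le\frac{CR^{3/2}}{\sqrt M}. \tag{7}
$$

**Step 3: A large separated family contains a nearly quadratic direction.** Put $\rho=3R/\sqrt\tau$ and $\beta=1/(M\rho^6)$. Let $\mathcal W=\{w_1,\dots,w_N\}$ be a maximal $\beta$-separated family of directions that are not $R$-normal. It is finite because the sphere is compact.

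By maximality, every direction that is not $R$-normal has inner product exceeding $\beta^2/2$ in absolute value with a member of $\mathcal W$. Both $\rho$ and $1/\beta$ are bounded by powers of $R$. So it suffices to prove that $N<ne^{\rho^2}/\beta$. Suppose otherwise.

Fix $i$, condition on $U_{t_i}=u$, and apply Lemma III.2 to $f(y)=\ln p_{t_{i+1}}(u+\sqrt\tau y)$. With $F$ as in that lemma,
$$
\mathbb E[\lambda_{t_{i+1}}(hw)\mid U_{t_i}=u]=F(hw/\sqrt\tau)-F(0).
$$
The first factor on the right side of the lemma is at most $2/M$. By (ii), the second factor has expectation at most $\tau R\le1$ over $u$. So there are polynomials $\pi_{ij}$ of degree at most two, depending on $U_{t_i}$, such that
$$
\operatorname{avg}_j\mathbb E\sup_{|h|\le3R}\big|\mathbb E[\lambda_{t_{i+1}}(hw_j)\mid U_{t_i}]-\pi_{ij}(h)\big|\le\sqrt{2/M}.
$$
Combine this with (7), integrate over $h$, and average over $i$ and $j$. We obtain $t=t_i$, $w=w_j$ and $\pi=\pi_{ij}$ such that $\psi(h)=\lambda_t(hw)-\pi(h)$ satisfies
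$$
\mathbb E\int_{-3R}^{3R}|\psi(h)|\,dh\le CR^{5/2}M^{-1/2}\le R^{-12}. \tag{8}
$$

**Step 4: This direction is normal.** Let $X=\langle U_t,w\rangle$, and let $q$ be as in Definition III.3. Then
$$
\lambda_t(hw)=\ln q(X+h)-\ln q(X).
$$
Polynomials of degree at most two satisfy $|\pi''|\le C\int_{-1}^1|\pi|$. By (iii), (iv) and (8), it follows that $\mathbb E|\pi''|\le CR$. Also $\mathbb EX^2\le2$. By Markov's inequality, with probability at least $1-C/R^2\ge1-1/R$,
$$
|X|\le R,\qquad|\pi''|\le R^3,\qquad\int_{-3R}^{3R}|\psi|\le R^{-10}.
$$
On this event, (i) gives $\psi''\ge-R-R^3\ge-2R^3$.

Suppose that $\psi'(h_0)>1/R$ for some $|h_0|\le2R$. Then $\psi'\ge1/(2R)$ on the interval of length $l=1/(4R^4)$ to the right of $h_0$. Hence
$$
\int_{-3R}^{3R}|\psi|\ge\frac1{2R}\cdot\frac{l^2}4=\frac{R^{-9}}{128}>R^{-10},
$$
which is impossible. If $\psi'(h_0)<-1/R$, the same argument applies to the left of $h_0$.

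So $|\psi'|\le1/R$ on $[-2R,2R]$. Since $|X|\le R$, this gives (3) with $\ell(x)=\pi'(x-X)$. Thus $w$ is $R$-normal, contradicting $w\in\mathcal W$. ∎

### E. Proof of Proposition III.5

Write $\Delta=e^{-1/\xi}$. We first prove a lemma about a single line.

**Lemma E.1.** *Let $q$ be a positive $C^1$ density satisfying (3), with $s=\int x^2q\le1/\xi$. For $0<r\le R/2$ and $a\ge0$, both divergences $H_a$ between $q$ and $q(\cdot-r)$ are at least*
$$
(1-\xi)\,D\Big(a,\frac r{\sqrt{(1+\xi)s}}\Big)-\Delta .
$$

*Proof.* Let $\chi$ be the polynomial with $\chi'=\ell+1/R$ and $\chi(0)=\ln q(0)$. Let $I=[-\sqrt R,\sqrt R]$. By (3),
$$
(\ln q)'\le\chi'\ \text{ on }[-R,R],\qquad|\ln q-\chi|\le2\xi^2\ \text{ on }I. \tag{9}
$$

We first show that $e^\chi$ is a multiple of a Gaussian density. Put $b=10\xi^{-1/2}$, so that $3b\le\sqrt R$. For $j\in\mathbb Z$, let $m_j$ be the integral of $e^\chi$ over $[(2j-1)b,(2j+1)b]$. Chebyshev's inequality and (9) give $m_0\ge0.9$ and $m_{\pm1}\le0.02$. A convex $\chi$ would force $2m_0\le m_1+m_{-1}$. So $\chi$ is a strictly concave quadratic, and $e^\chi=z\gamma$ for a constant $z\ge m_0$ and a Gaussian density $\gamma$. Let $\nu^2$ be the variance of $\gamma$.

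The sequence $(m_j)$ is log-concave by Prékopa's theorem, so $m_j\le e^{-3|j|}m_0$. Points outside $I$ lie in intervals with $|j|\ge\sqrt R/(3b)$. Therefore
$$
\gamma(I^c)\le3e^{-\sqrt R/b}\le\Delta .
$$
Next, $z\ge\int_Ie^\chi\ge e^{-2\xi^2}(1-\xi^3)$. Together with (9), this gives $q\ge(1-5\xi^2)\gamma$ on $I$.

Every Gaussian density satisfies $\int x^4\gamma\le3(\int x^2\gamma)^2$. By Cauchy–Schwarz on $I^c$,
$$
s\ge(1-5\xi^2)\int_Ix^2\gamma\ge(1-5\xi^2)(1-\sqrt{3\Delta})\,\nu^2\ge\frac{\nu^2}{1+\xi}.
$$

For $x\in I$ we have $x+r\le R$, so (9) gives $q(x+r)/q(x)\le\gamma(x+r)/\gamma(x)$. Hence
$$
\int\big(q(x)-e^aq(x+r)\big)_+dx\ge(1-\xi)\int_I\big(\gamma(x)-e^a\gamma(x+r)\big)_+dx\ge(1-\xi)D(a,r/\nu)-\Delta .
$$
The left side is $H_a(q(\cdot-r)\|q)$, and $D$ increases in its second argument. Applying the same argument to $q(-x)$ bounds the other divergence. ∎

We now prove the proposition.

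**Averaging over lines.** Let $P,Q$ be the laws of $Z$ and $Z+rw$, and let $H(a)$ denote either $H_a(Q\|P)$ or $H_a(P\|Q)$. Take $U$ and $q$ from Definition III.3. Put $s=\int x^2q$ and $V_0=(1+\xi)s$. Then $\mathbb Es\le1+2/R$ and $\mathbb EV_0\le1+2\xi$.

Let $\Omega$ be the event that (3) holds and $s\le1/\xi$. It has probability at least $1-2\xi$. Define
$$
h(a)=\mathbb E\big[\mathbf 1_\Omega\,D(a,r/\sqrt{V_0})\big].
$$
Adding $\sqrt tG$ is post-processing, and a shift along $w$ leaves the projection onto $w^\perp$ unchanged. So Lemma E.1 gives
$$
H(a)\ge(1-\xi)h(a)-\Delta. \tag{10}
$$

**Constructing the scale.** The event $\Omega\cap\{V_0\le4\}$ has probability at least $1/2$, so $h(a)\ge\frac12D(a,r/2)$. For $\mu\le1$, a change of variables in (1) gives
$$
D(a,\mu/5)\le\tfrac15e^{1/8}D(a,\mu)\le\tfrac14D(a,\mu).
$$
Take $\mu=r/(2+r)\le\min(1,r/2)$ and $V_1=25(2+r)^2$. Then $D(a,r/\sqrt{V_1})\le h(a)/2$ for all $a\ge0$.

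Let $\Omega'$ be an independent event of probability $1-6\xi$. Define $V=V_0$ on $\Omega\cap\Omega'$, and $V=V_1$ otherwise. The second case has probability at most $8\xi$, so $\mathbb EV\le1+C\xi(1+r)^2$. By (10) and $\Delta\le\xi$,
$$
\mathbb ED(a,r/\sqrt V)\le(1-6\xi)h(a)+4\xi h(a)\le(1-\xi)^2h(a)\le(1-\Delta)H(a)+\Delta. \tag{11}
$$

**Subsampling and composition.** Form $P^+$ from $P$ by replacing the output with a new symbol $\bot_0$ with probability $\Delta$. Form $Q^+$ from $Q$ in the same way, using a different symbol $\bot_1$. The right side of (11) gives the divergences of $(P^+,Q^+)$, and the left side gives those of $\mathcal G(V,r)$. By Theorem II.1, $\mathcal G(V,r)$ is a post-processing of $(P^+,Q^+)$.

The pair $(P^+,Q^+)$ is $(\delta+T\Delta)$-admissible. Indeed, under either hypothesis a transcript contains a new symbol with probability at most $T\Delta$. On the remaining transcripts, the two laws are the original ones multiplied by $(1-\Delta)^T$.

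Hence $\mathcal G(V,r)$ is $(\delta+T\Delta)$-admissible. So is its rescaling $\mathcal G(V/\mathbb EV,\,r/\sqrt{\mathbb EV})$, which proves $r\le\sqrt{\mathbb EV}\,r_{\delta+T\Delta}$. ∎

### F. Proofs of Lemma IV.4 and Corollary IV.5

*Proof of Lemma IV.4.* Let $\mu=1/\sigma_{\epsilon,\delta'}$. The choice $V=1$ shows that $r_{\delta'}\ge\mu$. Since
$$
D(\epsilon,4)\ge D(10,4)=\Phi(-0.5)-e^{10}\Phi(-4.5)>0.23,
$$
we have $\mu<4$.

Let $f(x)=D(\epsilon,\mu/\sqrt x)$, a decreasing function with $f(0+)=1$. By (1),
$$
x^2\,\big(\ln(-f')\big)'(x)=\frac{\mu^2}8-\frac{3x}2-\frac{\epsilon^2x^2}{2\mu^2}.
$$
So $f$ is first concave and then convex. Its tangent at $x=1$ has intercept
$$
\delta'+\frac\mu2\phi\Big(\frac\epsilon\mu-\frac\mu2\Big)\le\frac15+\frac2{\sqrt{2\pi}}<1=f(0+).
$$
Thus $x=1$ lies in the convex part, and the tangent lies below $f$ there. It also lies below $f$ at both ends of the concave part, and therefore everywhere.

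Consequently, $\mathbb EV\le1$ implies $\mathbb Ef(V)\ge f(1)=\delta'$. Since $D(\epsilon,\cdot)$ is strictly increasing, no $r>\mu$ is admissible. ∎

*Proof of Corollary IV.5.* Take $T=\zeta=1$, and suppose that the worst-case error is $n\sigma^2<\infty$. Fix a finite set $K_0\subseteq K$. Let the random dataset $d$ contain each point of $K_0$ with an independent multiplicity uniform on $\{1,\dots,m\}$. Let $Z_m=\mathcal M(d)-\sum_{u\in d}u$.

For $v\in K_0$, put $Y=\mathcal M(d\cup\{v\})-\sum_{u\in d}u$, where the union adds one copy of $v$. Privacy makes $Y$ and $Z_m$ $(\epsilon,\delta)$-indistinguishable. Adding $v$ changes the law of $d$ by $1/m$ in total variation, so the law of $Y$ is within $1/m$ of that of $Z_m+v$. Hence $K_0\subseteq\mathcal K_{\delta+e^\epsilon/m}(Z_m)$.

The laws with second moment at most $n\sigma^2$ form a weakly compact set, and $H_\epsilon$ is jointly weakly lower semicontinuous. By the finite intersection property, some $Z$ satisfies $\mathbb E|Z|^2\le n\sigma^2$ and $K\subseteq\mathcal K_\delta(Z)$. With $\eta=n^{-c_1}$, Theorem IV.1 and Lemma IV.4 give
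$$
\operatorname{vrad}(K)\le(1+C\eta)\,\sigma/\sigma_{\epsilon,(1+\eta)\delta}.
$$
Finally, (1) gives $D(\epsilon,\mu)\le e^2\mu\,\partial_\mu D(\epsilon,\mu)$ for $\mu\le4$. Integrating this inequality yields $\sigma_{\epsilon,\delta}\le(1+\eta)^{e^2}\sigma_{\epsilon,(1+\eta)\delta}$. Substituting and squaring proves the corollary. ∎
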